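# Explicit Learning Curves for Transduction with an Optimal Logarithmic Term

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive learner sees $N=m+u$ points, receives the labels of $m$ random ones, and must label the rest. The PAC-Bayesian bound of Derbeko, El-Yaniv and Meir, and its sharpening by Bégin et al., charge a Gibbs classifier its divergence from the prior plus a positive multiple of the logarithm of the sample size. We show that, for test errors up to $1/2$, this extra term can be reduced to $O(\ln\ln N)$. When the training and test errors are comparable, we show that the logarithmic term is in fact *negative*. Its coefficient is $-\kappa/2$, where $\kappa\in[0,1]$ is the correlation between the errors of two hypotheses drawn from the posterior. A lower bound on $\kappa$ can be computed from the training error and the unlabeled points. We prove that the coefficient is optimal for every value of $\kappa$. The proofs use the Markov chain that swaps training and test points.

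## 1. Introduction

In *induction* a learner must produce a rule for points it has not seen. In *transduction*, formulated by Vapnik (1982), the points to be labeled are known in advance, and the only randomness is the choice of the points whose labels are revealed. The number of training errors of a fixed classifier is then hypergeometric. Exact computation of its tail gives tight but implicit bounds for deterministic classifiers (Vapnik, 1982; Blum & Langford, 2003).

Derbeko, El-Yaniv and Meir (2004, Theorem 18) gave an explicit bound that also covers Gibbs classifiers and holds for all posteriors at once. They add $\ln m+7\ln(N+1)$ to the complexity term. Bégin, Germain, Laviolette and Roy (2014) reduced this to roughly $\frac12\ln(mu/N)$, and theirs is the sharpest bound of this form that we know. Tang and Liu (2024) treat general bounded losses, with a sub-Gaussian rate and a union bound over a tuning parameter. The inductive counterpart of the extra term is Maurer's (2004) $\ln(2\sqrt m)$. Langford (2002) asked whether such a term can be removed. Foong, Bruinsma, Burt and Turner (2021) asked whether a PAC-Bayesian bound can go further and recover the exact tail of a single hypothesis.

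In this paper we determine the logarithmic term for transduction. We first replace it by $3\ln\ln N+O(1)$. We then show that, when the test error is at most twice the training error, a complexity term $B$ can be replaced by
$$B-\tfrac{\kappa}{2}\ln B+O(\ln\ln N).$$
Deterministic classifiers have $\kappa=1$, and for them this is the familiar gain of an exact tail over its exponential estimate (compare Bahadur & Ranga Rao, 1960). Our result says that every Gibbs classifier keeps a fraction $\kappa$ of that gain, and that no larger fraction can be guaranteed. If $\kappa$ is bounded away from zero and $B$ grows like a power of $N$, the new bound is eventually smaller than the one obtained by deleting the logarithmic term altogether. The improvement is asymptotic, and we have not optimized the absolute constants.

Like Catoni (2007) and Germain, Lacasse, Laviolette and Marchand (2009), we work with exponential tilts of the training error. We avoid a union bound over tilts by showing that they are dominated by the evolution of one Markov chain. The negative term comes from the energy that this chain dissipates on families of hypotheses with correlated errors. These tools are developed in Section 3, and the bounds are proved in Section 4.

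## 2. Problem Setup and Earlier Bounds

### 2.1 Problem Setup

The full sample $x_1,\dots,x_N$ has fixed labels in $\{\pm1\}$. The training set is indexed by a uniformly random $m$-subset $S$ of $\{1,\dots,N\}$, with $m,u\ge1$. Symbols $\mathbf{Pr}$ and $\mathbf E$ without subscripts refer to $S$ unless stated otherwise. We write
$$n=mu/N,\qquad \Lambda=\ln N .$$
The prior $\mathbf p$ may depend on the full sample but not on $S$. The posterior $\mathbf q$ is arbitrary.

We identify a hypothesis with its *error set* $A\subseteq\{1,\dots,N\}$, and write $k=|A|$ and $a=|A\cap S|$. Passing to the induced distributions on error sets preserves all risks and cannot increase the Kullback–Leibler divergence $D(\mathbf q\|\mathbf p)$. Let $\ell=\mathbf E_{\mathbf q}1_A\in[0,1]^N$. The training and test errors of the Gibbs classifier are
$$\hat R=\frac1m\sum_{i\in S}\ell_i,\qquad R=\frac1u\sum_{i\notin S}\ell_i .$$
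We measure their discrepancy by the hypergeometric rate function
$$I(\nu,\mu)=mD(\nu\|r)+uD(\mu\|r),\qquad r=\frac{m\nu+u\mu}{N},$$
where $D(\cdot\|\cdot)$ is the binary divergence. This is $N$ times the mutual information of a $2\times2$ table, so $I\le N\ln2$.

**Lemma 1** *If $0\le\nu\le\mu\le\frac12$ and $I(\nu,\mu)\le B$, then $\mu\le\nu+\sqrt{2\nu(1-\nu)B/n}+2B/n$.*

**Proof** Assume $\mu>0$. On $[\nu,\mu]$ the second derivative of $D(\cdot\|r)$ is at least $1/(\mu(1-\mu))$. Hence $I\ge n(\mu-\nu)^2/(2\mu(1-\mu))$. Use $\mu(1-\mu)\le\nu(1-\nu)+(\mu-\nu)$ and solve the quadratic inequality. ∎

For $v\in\mathbb R^N$, let $\Pi_1v$ be obtained by subtracting from $v$ its mean over $S$ and setting the coordinates outside $S$ to zero. Define $\Pi_2$ in the same way for the complement of $S$. These maps and $\Pi=\Pi_1+\Pi_2$ are orthogonal projections. Put
$$T^2=m\hat R(1-\hat R)+uR(1-R).$$
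When $T>0$, the *error correlation* of $\mathbf q$ is
$$\kappa=\frac{\|\Pi\ell\|^2}{T^2}=1-\frac{N\,d(\mathbf q)}{2T^2}\in[0,1],\qquad d(\mathbf q)=\frac2N\sum_{i=1}^N\ell_i(1-\ell_i). \tag{1}$$
The number $d(\mathbf q)$ is the probability that two independent draws from $\mathbf q$ disagree on a random point of the full sample. It requires no labels. Bégin et al. (2014) use it to bound the risk of majority votes. The quantity $\kappa$ is a version of the kappa statistic used to measure the diversity of ensembles (Kuncheva & Whitaker, 2003).

### 2.2 Earlier Bounds for Gibbs Classifiers

Theorem 18 of Derbeko et al. (2004) states that, with probability at least $1-\delta$, every $\mathbf q$ satisfies
$$R\le\hat R+\sqrt{\frac{2\hat RN}{u}\cdot\frac{B_0}{m-1}}+\frac{2B_0}{m-1},\qquad B_0=D(\mathbf q\|\mathbf p)+\ln\frac m\delta+7\ln(N+1). \tag{2}$$

**Remark 2** The last term of (2) needs a correction when $u$ is small. Take $u=1$ and the uniform prior on the $N$ singleton error sets. The posterior concentrated on the test point has $\hat R=0$, $R=1$ and divergence $\ln N$, contradicting (2) for large $m$. The corresponding term in Lemma 1 carries an additional factor $N/u$.

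**Theorem 3 (Bégin et al., 2014)** *Let $m,u\ge20$. With probability at least $1-\delta$, every $\mathbf q$ satisfies*
$$I(\hat R,R)\le D(\mathbf q\|\mathbf p)+\ln\frac1\delta+\ln\big(3\sqrt n\,\ln m\big).$$

Both proofs apply Markov's inequality to a single exponential moment, and then the change of measure inequality
$$\mathbf E_{\mathbf q}f\le D(\mathbf q\|\mathbf p)+\ln\mathbf E_{\mathbf p}e^f. \tag{3}$$
We keep (3) and replace the first step.

## 3. Maximal Inequalities for Sampling without Replacement

From now on $c$ and $C$ denote positive absolute constants, which may change from line to line. In this section $N$ is assumed to exceed a suitable absolute constant.

### 3.1 The Swap Chain

For $i\in S$ and $j\notin S$, let $S^{ij}$ be $S$ with $i$ replaced by $j$. Define
$$\Delta f(S)=\sum_{i\in S,\,j\notin S}\big(f(S^{ij})-f(S)\big),\qquad P_t=e^{t\Delta}.$$
This is the Bernoulli–Laplace chain. The matrix $P_t$ is symmetric and stochastic, and the spectral gap of $-\Delta$ is $N$ (Diaconis & Shahshahani, 1987).

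Spector and Stockdale (2026) proved a weak-type maximal inequality with a logarithmic constant for the Euclidean heat semigroup, and Wang et al. (2026) improved it. We need a discrete counterpart. Its proof combines a reversed martingale, as in Rota (1962), with the second moment method.

**Lemma 4** *For $f\ge0$ and $y>0$, $\ \mathbf{Pr}\{\sup_{t\ge0}P_tf>y\}\le C\Lambda\,\mathbf Ef/y$.*

**Proof** Let $K=mu$ and $P=P_{1/K}$. For $t\ge1$ the spectral gap gives $P_tf\le(1+2^Ne^{-N})\mathbf Ef\le2\mathbf Ef$. Since $P_h\ge e^{-Kh}\,\mathrm{Id}$ entrywise, for $t\le1$ we have $P_tf\le eP^{\lceil Kt\rceil}f$. It therefore suffices to treat $\max_{0\le j\le K}P^jf$.

Let $E_j$ be the set of $S$ for which $j$ is the first index with $P^jf(S)>y$. These sets are disjoint. Let $\beta$ be the probability of their union. Run a stationary chain $S_0,\dots,S_K$ with transition matrix $P$, and put $Y=\sum_j1\{S_j\in E_j\}$. Then $\mathbf EY=\beta$. By reversibility, $P^jf(S_j)=\mathbf E[f(S_0)\mid S_j,\dots,S_K]$, so Doob's inequality gives $\mathbf{Pr}\{Y>0\}\le\mathbf Ef/y$.

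Let $\gamma=K/(K+1)$, so that $\gamma^{-K}\le e$. With inner products taken under the uniform distribution,
$$\mathbf EY^2=\sum_{j,l}\langle1_{E_j},P^{|j-l|}1_{E_l}\rangle\le e\sum_{j,l}\langle1_{E_j},(\gamma P)^{|j-l|}1_{E_l}\rangle .$$
For $|x|\le\gamma$ we have
$$x^{|j|}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ij\xi}\,\frac{1-x^2}{(1-x)^2\cos^2\frac\xi2+(1+x)^2\sin^2\frac\xi2}\,d\xi ,$$
and the fraction is at most $\min\{2K+1,1/|\sin\xi|\}$. Apply this to the eigenvalues of $\gamma P$. By disjointness, $\|\sum_je^{\mathrm ij\xi}1_{E_j}\|^2=\beta$ for every $\xi$. Hence
$$\mathbf EY^2\le\frac{e\beta}{2\pi}\int_{-\pi}^{\pi}\min\Big\{2K+1,\frac1{|\sin\xi|}\Big\}d\xi\le C\Lambda\beta .$$
The claim follows from $\beta^2\le\mathbf{Pr}\{Y>0\}\,\mathbf EY^2$. ∎

### 3.2 An Inequality for All Exponential Tilts

Fix $1\le k\le N-1$ and let $J(z)=I(z/m,(k-z)/u)$. Its domain is the interval on which the four *cells* $z$, $m-z$, $k-z$ and $u-k+z$ are nonnegative. Put
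$$b_+(z)=(m-z)(k-z),\qquad b_-(z)=z(u-k+z).$$
Then $J'=\ln(b_-/b_+)$, and $J''$ is the sum of the reciprocals of the cells. For $\lambda\ge0$ let $z_\lambda$ solve $J'(z_\lambda)=-\lambda$. Thus $z_0=km/N$, $J(z_0)=0$ and $b_+(z)-b_-(z)=N(z_0-z)$. For $|A|=k$ define
$$L_\lambda=\exp\{J(z_\lambda)-\lambda(a-z_\lambda)\},\qquad Z_k(\lambda)=\mathbf EL_\lambda,\qquad\omega(\lambda)=N(z_0-z_\lambda)J''(z_\lambda).$$
By convexity, $L_\lambda\le e^{J(a)}$. The usual entropy bounds for binomial coefficients show that each value of $a$ has probability at most $(N+1)e^{-J(a)}$. Hence
$$\mathbf Ee^{J(a)}\le N^3. \tag{6}$$
For $k\in\{0,N\}$ we set $L_\lambda=Z_k(\lambda)=1$.

**Lemma 5** *For $\lambda>0$, as functions of $S$,*
$$\omega(\lambda)\,\partial_\lambda L_\lambda\ge-\Delta L_\lambda. \tag{7}$$
*If $0<\lambda\le\lambda_1$, then $L_\lambda\le P_tL_{\lambda_1}$ with $t=\int_\lambda^{\lambda_1}ds/\omega(s)$. Moreover, $Z_k$ is nondecreasing and $1\le Z_k\le N^3$.*

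**Proof** Exactly $b_+(a)$ swaps increase $a$, and $b_-(a)$ decrease it. So $\Delta L_\lambda=H(a)L_\lambda$, where
$$H(z)=b_+(z)(e^{-\lambda}-1)+b_-(z)(e^\lambda-1).$$
This quadratic is convex, since its leading coefficient is $e^\lambda+e^{-\lambda}-2$. At $z_\lambda$ we have $e^{-\lambda}=b_-/b_+$, which gives
$$H(z_\lambda)=0,\qquad H'(z_\lambda)=(b_+-b_-)\Big(\frac{b_-'}{b_-}-\frac{b_+'}{b_+}\Big)=\omega(\lambda).$$
Thus $H(a)\ge\omega(\lambda)(a-z_\lambda)$. Since $\partial_\lambda\ln L_\lambda=-(a-z_\lambda)$, this proves (7).

Let $\lambda(s)$ solve $\dot\lambda=-\omega(\lambda)$ with $\lambda(0)=\lambda_1$. By (7), $P_{t-s}L_{\lambda(s)}$ is nonincreasing in $s\in[0,t]$, which gives the second claim. Taking expectations shows that $Z_k$ is nondecreasing. Finally, $Z_k(0)=1$, and (6) gives the upper bound. ∎

We record some estimates for $0\le\lambda\le2$. Put
$$\sigma^2=\sigma_k^2=1/J''(z_0)=nk(N-k)/N^2 .$$
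The numbers $z_\lambda/m$ and $(k-z_\lambda)/u$ lie on either side of $k/N$, and their odds differ by the factor $e^\lambda$. So each cell at $z_\lambda$ is within a factor $e^2$ of its value at $z_0$, and $e^{-2}\le\sigma^2J''(z_\lambda)\le e^2$. As $dz_\lambda/d\lambda=-1/J''(z_\lambda)$,
$$\omega(\lambda)\le CN\lambda,\qquad\partial_\lambda^2\ln L_\lambda\ge-C\sigma^2. \tag{8}$$
The smallest cell at $z_\lambda$ is at most $4e^2\sigma^2$, so $J''\ge c/\sigma^2$ within distance $\sigma^2$ of $z_\lambda$. By convexity, for $0<\gamma\le1$,
$$|a-z_\lambda|>\gamma\sigma^2\quad\Longrightarrow\quad L_\lambda\le e^{J(a)-c\gamma^2\sigma^2}. \tag{9}$$

To combine different values of $k$, take $0<\nu<\mu<1$ and $r=(m\nu+u\mu)/N$, and define
$$W_{\nu,\mu}(A)=\frac{\nu^a(1-\nu)^{m-a}\mu^{k-a}(1-\mu)^{u-k+a}}{r^k(1-r)^{N-k}} .$$
For fixed $k$ this is an exponential function of $a$. Therefore
$$W_{\nu,\mu}=c_k\frac{L_\lambda}{Z_k(\lambda)},\qquad\text{where }\ c_k=\mathbf EW_{\nu,\mu},\quad e^\lambda=\frac{\mu(1-\nu)}{\nu(1-\mu)}. \tag{10}$$
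The following elementary lemma is proved in the appendix.

**Lemma 6** *If $\mu\le\frac12$, then $c_k\le C$ for all $k$. If $\lambda\le2$, then $Z_k(\lambda)\le C$ for all $k$.*

Let $\pi_k=\mathbf p\{|A|=k\}$, and let $\mathbf p_k$ be $\mathbf p$ conditioned on $|A|=k$. Values of $k$ with $\pi_k=0$ are ignored.

**Theorem 7** *With probability at least $1-\delta/3$, for all $0<\nu<\mu\le\frac12$,*
$$\mathbf E_{\mathbf p}W_{\nu,\mu}\le C\Lambda^3/\delta .$$

**Proof** Let $U_\lambda=\mathbf E_{\mathbf p_k}L_\lambda/Z_k(\lambda)$, which has mean one, and let $M_k=\sup_{\lambda>0}U_\lambda$. By Lemma 5, any bounded range of $\lambda$ splits into at most $C\Lambda$ intervals on which $Z_k$ varies by a factor of at most two. On such an interval, with right endpoint $\lambda_1$, we have $U_\lambda\le2\sup_tP_tU_{\lambda_1}$. Applying Lemma 4 and letting the range grow gives
$$\mathbf{Pr}\{M_k>y\}\le G/y,\qquad G=C\Lambda^2 .$$

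We sum these estimates by truncation, following Stein and Weiss (1969). Let $y_-=G/\delta$ and $y_+=6(N+1)y_-$. Except with probability $\delta/6$, every $M_k$ is at most $y_+$. Integrating the tail gives
$$\mathbf E\big(\min\{M_k,y_+\}-y_-\big)_+\le G\ln(6N+6).$$
By Markov's inequality, except with a further probability $\delta/6$,
$$\sum_k\pi_kM_k\le y_-+6G\ln(6N+6)/\delta\le C\Lambda^3/\delta .$$
Now use (10) and Lemma 6. ∎

### 3.3 Hypotheses with Correlated Errors

We next show that hypotheses whose errors point in a common direction carry much less tilted prior mass than Theorem 7 allows. Let $\epsilon=1/\Lambda$. For $1\le k\le N-1$ define the Euclidean unit vector
$$v_A=\frac{1_A-k/N}{\sqrt{k(N-k)/N}},$$
and put
$$V_{k,\lambda}(S)=\max_{w=\Pi w,\ \|w\|\le1}\ \mathbf E_{\mathbf p_k}\big[L_\lambda\,1\{\langle v_A,w\rangle\ge\epsilon\}\big].$$

**Theorem 8** *With probability at least $1-2\delta/3$,*
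$$\sum_{k:\ \sigma_k\ge\Lambda^4}\pi_k\int_0^2\lambda\sigma_k^2\,V_{k,\lambda}\,d\lambda\le C\Lambda^8/\delta .$$

**Proof** Set $y_0=1/(N\delta)$ and $y_1=3N^4/\delta$. Let $\mathcal E$ be the event that $\mathbf E_{\mathbf p_k}e^{J(a)}\le y_1$ for all $1\le k\le N-1$. By (6), $\mathbf{Pr}(\mathcal E)\ge1-\delta/3$.

Fix $k$ with $\sigma\ge\Lambda^4$, and let $0<\lambda\le2$. Call $A$ *far* if $|a-z_\lambda|>\epsilon^3\sigma^2$. By (9), on $\mathcal E$,
$$\mathbf E_{\mathbf p_k}\big[L_\lambda1\{A\text{ is far}\}\big]\le y_1e^{-c\Lambda^2}\le y_0/N. \tag{11}$$

*Step 1: families that do not depend on $S$.* The projection $\Pi$ depends on $S$, so we compare $V_{k,\lambda}$ with
$$F_{s,\lambda}(S)=\max_{\|w\|\le1}\mathbf E_{\mathbf p_k}\big[L_\lambda1\{\langle v_A,w\rangle\ge s\}\big].$$
Let $\mathbf e=(m/N-1_S)/\sqrt n$. This is a unit vector, and
$$v_A=\Pi v_A+\langle v_A,\mathbf e\rangle\mathbf e,\qquad\langle v_A,\mathbf e\rangle=\frac{z_0-a}{\sigma\sqrt N}.$$
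Put $\varphi=(z_0-z_\lambda)/(\sigma\sqrt N)$. Since $z_\lambda$ lies between $z_0$ and the smallest possible value of $a$, we have $0\le\varphi\le1$. Let $s(\lambda)$ be the least multiple of $\epsilon^3$ that is at least $\varphi+\epsilon^2/4$. It takes at most $2\Lambda^3$ values.

Given $w=\Pi w$ with $\|w\|\le1$, the vector $w'=(\varphi\mathbf e+\epsilon w)/\sqrt{\varphi^2+\epsilon^2}$ has norm at most one. Suppose $A$ is not far and $\langle v_A,w\rangle\ge\epsilon$. As $\sigma\le\sqrt N$, we have $\langle v_A,\mathbf e\rangle\ge\varphi-\epsilon^3$, and so
$$\langle v_A,w'\rangle\ge\sqrt{\varphi^2+\epsilon^2}-\epsilon^3\ge\varphi+\epsilon^2/3-\epsilon^3\ge s(\lambda).$$
Together with (11), this gives
$$V_{k,\lambda}\le F_{s(\lambda),\lambda}+y_0\qquad\text{on }\mathcal E. \tag{12}$$

*Step 2: an upper bound on the dissipation.* Fix $s$ and write $F=F_{s,\lambda}$. It is the maximum of finitely many functions $F_{\mathcal C}=\mathbf E_{\mathbf p_k}[L_\lambda1_{\mathcal C}]$, over a collection of families $\mathcal C$ that depends on neither $S$ nor $\lambda$. Choose a maximizing family $\mathcal C$ at $(S,\lambda)$. We use a superscript $ij$ for evaluation at $S^{ij}$, with this $\mathcal C$ held fixed. The function $F$ is Lipschitz in $\lambda$, and $\partial_\lambda F=\partial_\lambda F_{\mathcal C}$ wherever the derivative exists. So (7) gives, for almost every $\lambda$,
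$$\omega\,\partial_\lambda F\ge-\Delta F+\sum_{i,j}\big(F^{ij}-F^{ij}_{\mathcal C}\big).$$

Let $\psi(y)$ be $\ln(e^2y/y_0)$ clipped to the interval $[0,\ln(e^4y_1/y_0)]$, and let $\Psi(y)=\int_0^y\psi$. Then $0\le\Psi(y)\le C\Lambda y$. Multiply the last display by $\psi(F)$ and use the symmetry of $\Delta$:
$$\omega\,\partial_\lambda\mathbf E\Psi(F)\ge\mathbf E\sum_{i,j}\Big[\tfrac12\big(F^{ij}-F\big)\big(\psi(F^{ij})-\psi(F)\big)+\psi(F)\big(F^{ij}-F_{\mathcal C}^{ij}\big)\Big].$$
Every summand is nonnegative. Suppose $y_0\le F\le y_1$, and put $\rho_{ij}=F^{ij}_{\mathcal C}/F$ and $\eta=F^{ij}/F$. A swap changes $L_\lambda$ by a factor of at most $e^2$, so $e^{-2}\le\rho_{ij}\le\eta\le e^2$. No clipping occurs, and $\psi(F)\ge2$. The summand is therefore at least
$$F\big[\tfrac12(\eta-1)\ln\eta+2(\eta-\rho_{ij})\big]\ge cF(\rho_{ij}-1)^2 .$$
Write $\Gamma=\sum_{i,j}(\rho_{ij}-1)^2$. Integrating over $\lambda$ and using Lemma 6,
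$$\int_0^2\mathbf E\Big[\frac{F\,\Gamma}{\omega}\,1\{y_0\le F\le y_1\}\Big]d\lambda\le C\,\mathbf E\Psi(F_{s,2})\le C\Lambda Z_k(2)\le C\Lambda. \tag{13}$$

*Step 3: a lower bound on $\Gamma$.* Suppose that $\mathcal E$ holds, $s=s(\lambda)$ and $F\ge y_0$. Let $\mathbf E_*$ denote expectation under the distribution proportional to $L_\lambda1_{\mathcal C}\,\mathbf p_k$, and let $\bar v=\mathbf E_*v_A$. By (11),
$$\mathbf E_*|a-z_\lambda|\le\epsilon^3\sigma^2+1\le2\epsilon^3\sigma^2. \tag{14}$$
Hence $|\langle\bar v,\mathbf e\rangle|\le\varphi+2\epsilon^3$. The definition of $\mathcal C$ gives $\|\bar v\|\ge s(\lambda)$. It follows that $\|\Pi\bar v\|\ge\epsilon^2/4-2\epsilon^3\ge\epsilon^2/5$.

With $\alpha=e^\lambda-1$ and $\alpha'=1-e^{-\lambda}$, both at least $c\lambda$,
$$\rho_{ij}=\mathbf E_*\big[(1+\alpha1_A(i))(1-\alpha'1_A(j))\big].$$
Averaging over $j\notin S$ replaces the second factor by $\theta(a)=1-\alpha'(k-a)/u$. Apply Jensen's inequality to this average, and then apply $\Pi_1$ in the variable $i$. This gives
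$$\Gamma\ge u\alpha^2\big\|\mathbf E_*[\theta(a)\Pi_11_A]\big\|^2\ge c\lambda^2\sigma^2N\,\big\|\mathbf E_*[\theta(a)\Pi_1v_A]\big\|^2,$$
where we used $u\ge n$. Now $\theta(z_\lambda)\ge e^{-2}$, and $\mathbf E_*|\theta(a)-\theta(z_\lambda)|\le2\epsilon^3$ by (14) and $\sigma^2\le u$. Consequently
$$\sqrt\Gamma\ge c\lambda\sigma\sqrt N\,\big(\|\Pi_1\bar v\|-C\epsilon^3\big).$$
Averaging over $i\in S$ instead, with $\theta(a)=1+\alpha a/m$, gives the same inequality for $\Pi_2$. One of $\|\Pi_1\bar v\|$ and $\|\Pi_2\bar v\|$ is at least $\epsilon^2/10$. By (8), we conclude that
$$\Gamma/\omega\ge c\,\epsilon^4\lambda\sigma^2. \tag{15}$$

*Step 4: summation.* On $\mathcal E$ we always have $F\le y_1$. Sum (13) over the possible values of $s(\lambda)$, and use (12) and (15). On $\mathcal E$ this yields
$$\int_0^2\lambda\sigma^2V_{k,\lambda}\,d\lambda\le4\sigma^2y_0+X_k\le\frac1\delta+X_k,$$
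for a nonnegative random variable $X_k$ with $\mathbf EX_k\le C\Lambda\cdot\Lambda^3\cdot\Lambda^4$. Apply Markov's inequality to $\sum_k\pi_kX_k$, with failure probability $\delta/3$. ∎

## 4. PAC-Bayesian Transduction Bounds

### 4.1 Bounds for Gibbs Classifiers

We now state the main result, first for the rate function and then in explicit form.

**Theorem 9 (Binary Gibbs Classifiers)** *There is an absolute constant $C_0\ge1$ with the following property. Let $N\ge3$ and $\delta\in(0,1)$, and let $\mathbf p$ be a prior that may depend on the full sample. With probability at least $1-\delta$, both statements below hold for all posteriors $\mathbf q$.*

*(i) If $\hat R<\min\{R,\frac12\}$, then*
$$I\big(\hat R,\min\{R,\tfrac12\}\big)\le D(\mathbf q\|\mathbf p)+\ln\frac1\delta+3\ln\ln N+C_0 .$$

*(ii) If $\hat R<R\le\min\{2\hat R,\frac12\}$, then*
$$I(\hat R,R)\le D(\mathbf q\|\mathbf p)+\ln\frac1\delta-\frac\kappa2\ln I(\hat R,R)+9\ln\ln N+C_0 .$$

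**Proof** Since $I\le N\ln2$, bounded values of $N$ are covered by enlarging $C_0$. For large $N$ we work on the events of Theorems 7 and 8.

(i) Let $\hat R<\nu<\mu=\min\{R,\frac12\}$. The quantity $\mathbf E_{\mathbf q}\ln W_{\nu,\mu}$ is affine in $(\hat R,R)$. It decreases in $\hat R$, increases in $R$, and equals $I(\nu,\mu)$ at $(\nu,\mu)$. So (3) and Theorem 7 give
$$I(\nu,\mu)\le\mathbf E_{\mathbf q}\ln W_{\nu,\mu}\le D(\mathbf q\|\mathbf p)+\ln(C\Lambda^3/\delta).$$
Let $\nu$ decrease to $\hat R$.

(ii) Take $\nu=\hat R$ and $\mu=R$, and abbreviate $I=I(\nu,\mu)$ and $W=W_{\nu,\mu}$. If $\kappa=0$ or $I\le\Lambda^{12}$, the claim follows from (i), so assume otherwise.

The parameter in (10) satisfies $\lambda\le\ln3$. Also $\mu-\nu\le\lambda\mu\le2\lambda r$ and $T^2\ge Nr/2$. The inequality $D(x\|r)\le(x-r)^2/(r(1-r))$ then gives
$$I\le\frac{n(\mu-\nu)^2}{r(1-r)}\le\frac{16\lambda^2nT^2}{N}. \tag{16}$$

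Let $w=\Pi\ell/\|\Pi\ell\|$. Call $A$ *marked* if $k(N-k)/N\ge\epsilon^2T^2$ and $\langle v_A,w\rangle\ge\epsilon$, and let $\chi$ be the indicator of being marked.

We first show that the posterior gives marked sets substantial weight. An unmarked set has $\langle1_A,w\rangle\le\epsilon(T+\sqrt k)$, and $\mathbf E_{\mathbf q}\sqrt k\le\sqrt{Nr}\le\sqrt2\,T$. By concavity of $x(1-x)$, $\mathbf E_{\mathbf q}\|\Pi1_A\|^2\le T^2$. The Cauchy–Schwarz inequality now gives
$$T\sqrt\kappa=\mathbf E_{\mathbf q}\langle1_A,w\rangle\le\mathbf E_{\mathbf q}\big[\chi\|\Pi1_A\|\big]+3\epsilon T\le T\sqrt{\mathbf E_{\mathbf q}\chi}+3\epsilon T .$$
Thus
$$\mathbf E_{\mathbf q}\chi\ge\kappa-6\epsilon. \tag{17}$$

Next we show that marked sets have little tilted prior mass. Put $g=\epsilon\sqrt I/4\ge\Lambda^5/4$. By (16), a marked set has $\lambda\sigma_k\ge g$. In particular $\sigma_k\ge\Lambda^4$, and
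$$[\lambda-1/\sigma_k,\ \lambda+1/\sigma_k]\subseteq[\lambda/2,\,2].$$
By (8), the average of $\ln L_t$ over $t$ in this interval is at least $\ln L_\lambda-C$. By Jensen's inequality, the average of $L_t$ is at least $cL_\lambda$. Moreover $W\le CL_\lambda$, by (10) and Lemmas 5 and 6. So every marked set satisfies
$$gW\le C\lambda\sigma_kL_\lambda\le C\int_0^2t\sigma_k^2L_t\,dt .$$
Theorem 8 therefore gives $g\,\mathbf E_{\mathbf p}[W\chi]\le C\Lambda^8/\delta$.

Finally, apply (3) to $f=\ln W+\chi\ln g$ and use Theorem 7:
$$I+(\mathbf E_{\mathbf q}\chi)\ln g\le D(\mathbf q\|\mathbf p)+\ln\big(\mathbf E_{\mathbf p}W+g\,\mathbf E_{\mathbf p}[W\chi]\big)\le D(\mathbf q\|\mathbf p)+\ln\frac{C\Lambda^8}\delta .$$
Since $0\le\ln g\le\Lambda/2$, (17) gives $(\mathbf E_{\mathbf q}\chi)\ln g\ge\frac\kappa2\ln I-\ln(4\Lambda)-3$. ∎

The quantity $\kappa$ involves the unknown test error. The next corollary uses only observable quantities. Define
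$$\mathcal R(B)=\hat R+\sqrt{\frac{2\hat R(1-\hat R)(m+u)B}{mu}}+\frac{2(m+u)B}{mu},\qquad\hat\kappa=\Big(1-\frac{d(\mathbf q)}{2\hat R(1-\hat R)}\Big)_+ .$$

**Corollary 10 (Explicit Bound)** *With probability at least $1-\delta$, the following holds for all $\mathbf q$ and all $B\ge D(\mathbf q\|\mathbf p)+\ln\frac1\delta+9\ln\ln N+C_0$. If $\mathcal R(B)<\frac12$, then $R\le\mathcal R(B)$. If in addition $\mathcal R(B)\le2\hat R$, then*
$$R\le\mathcal R\Big(B-\frac{\hat\kappa}2\ln B+1\Big).$$

**Proof** We may assume $R>\hat R$. Theorem 9(i) and Lemma 1 give $\min\{R,\frac12\}\le\mathcal R(B)$, which proves the first claim.

Under the additional condition, Theorem 9(ii) applies, so $I+\frac\kappa2\ln I\le B$. Also $\kappa\ge\hat\kappa$ by (1), because $R(1-R)\ge\hat R(1-\hat R)$. Suppose $I>B-\frac{\hat\kappa}2\ln B+1$. Then $I\ge\max\{1,B/2\}$, and so $I+\frac\kappa2\ln I>B+1-\frac12\ln2$, a contradiction. Lemma 1 completes the proof. ∎

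**Remark 11** Within its range, part (i) already improves on Theorem 3 once $n\ge C\ln^6N$. Restrictions like those in Theorem 9 are unavoidable, as two applications of Stirling's formula show.

First, take the uniform prior on $u$-sets and the posterior concentrated on the test set. Then $I(0,1)=D(\mathbf q\|\mathbf p)+\frac12\ln n+O(1)$, so (i) needs a cap on $R$. Second, a single hypothesis with $u/2$ errors has $\hat R=0$ with probability $\Theta(e^{-I(0,1/2)})$. So the negative term in (ii) cannot extend to the realizable case.

**Remark 12** Theorem 9 also holds for any loss with values in $[0,1]$, with $\ell_i$ the posterior mean loss at $x_i$ and $\kappa=\|\Pi\ell\|^2/T^2$. Map each hypothesis to a random error set, which contains each $i$ independently with probability equal to the loss at $x_i$. This preserves $\ell$ and does not increase the divergence.

### 4.2 A Matching Lower Bound

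**Theorem 13** *Fix $\kappa_0\in(0,1]$. For arbitrarily large $N$ and $m=u$ there is a prior such that, with probability at least $1-1/e$, some posterior satisfies*
$$R=\tfrac32\hat R\le\tfrac12,\qquad\kappa=\kappa_0+O(N^{-1/2}),\qquad I(\hat R,R)=\Theta(\sqrt N),$$
$$I(\hat R,R)\ge D(\mathbf q\|\mathbf p)-\frac\kappa2\ln I(\hat R,R)-O(1).$$
*The implied constants depend only on $\kappa_0$.*

Thus $\kappa/2$ in Theorem 9(ii) cannot be replaced by a continuous function of $\kappa$ that exceeds it anywhere, even if the remainder is relaxed to $o(\ln N)$.

**Proof** Let $k$ be a large multiple of ten, $N=k^2$ and $D_0=D(\frac25\|\frac12)$. By Stirling's formula, a uniformly random $k$-set meets a given $S$ in exactly $2k/5$ points with probability
$$\zeta=\binom k{2k/5}\binom{N-k}{m-2k/5}\Big/\binom Nm=\Theta\big(k^{-1/2}e^{-kD_0}\big).$$
Draw $M=\lceil1/\zeta\rceil$ such sets independently. For each $S$, one of them has this intersection size with probability at least $1-1/e$. By averaging, we can fix the $M$ sets so that this happens for at least a fraction $1-1/e$ of all $S$.

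Give prior mass $1/(2M)$ to each of these sets and mass $1/2$ to the empty error set. When a suitable set exists, let $\mathbf q$ put mass $\kappa_0$ on it and the rest on the empty set. Then $R=\frac32\hat R=O(1/k)$, and (1) gives $\kappa=\kappa_0+O(1/k)$. Moreover,
$$D(\mathbf q\|\mathbf p)\le\kappa_0\ln M+\ln2=\kappa_0kD_0+\frac{\kappa_0}2\ln k+O(1).$$
Expanding the mutual information by conditioning on whether an error occurs,
$$I(\hat R,R)=\kappa_0kD_0+(N-\kappa_0k)\,D\Big(\frac{m-2\kappa_0k/5}{N-\kappa_0k}\,\Big\|\,\frac12\Big)=\kappa_0kD_0+O(1).$$
Since $\ln I=\ln k+O(1)$, the claims follow. ∎

## 5. A Bound for Randomized Clustering Algorithms

Derbeko et al. (2004) construct a prior by partitioning the full sample into $\tau$ clusters, for each $\tau\le\tau_{\max}$. The prior picks $\tau$ uniformly and labels each cluster by a fair coin. Their learner labels clusters by majority vote. Consider instead a learner that selects $\tau$ and labels cluster $j$ positive with probability $q_j$, independently across clusters. All these choices may depend on the training labels. If cluster $j$ has $N_j$ points, then
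$$D(\mathbf q\|\mathbf p)\le\ln\tau_{\max}+\sum_{j=1}^\tau D\big(q_j\|\tfrac12\big),\qquad d(\mathbf q)=\frac2N\sum_{j=1}^\tau N_jq_j(1-q_j).$$
Corollary 10 applies with these values. Leaving cluster $j$ undecided ($q_j=\frac12$) saves $\ln2$ in the divergence bound and adds only $N_j/(2N)$ to the disagreement. If the undecided clusters have total size $o(N\hat R)$ and the others are labeled deterministically, then $\hat\kappa=1-o(1)$. The learner then obtains these savings and keeps almost the entire logarithmic gain of a deterministic classifier.

## 6. Concluding Remarks

For test errors up to $1/2$, the positive logarithmic term in transductive PAC-Bayesian bounds is unnecessary. When the test error is also at most twice the training error, the optimal term is $-\frac\kappa2\ln I$, up to $O(\ln\ln N)$. Several questions remain.

1. Can the $\ln\ln N$ remainder be replaced by an absolute constant?
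2. Can the constants be made small enough to improve on Theorem 3 at moderate sample sizes? Our proof does not establish this.
3. What is the optimal logarithmic term between the realizable case and the regime $R\le2\hat R$?

## Appendix A. Proof of Lemma 6

Let $X$ be a sum of independent Bernoulli variables with means $p_1,\dots,p_N$, of which $m$ equal $\nu$ and $u$ equal $\mu$. Let $Y$ be binomial with parameters $N$ and $r$. Summing $W_{\nu,\mu}$ against the hypergeometric distribution gives
$$c_k=\mathbf{Pr}\{X=k\}/\mathbf{Pr}\{Y=k\}.$$
We use two standard facts about sums of independent Bernoulli variables. Every point probability is at most $C/\sqrt{\text{variance}}$, by Fourier inversion. The distribution is unimodal, with a mode within distance one of its mean (Darroch, 1964).

Let $X_{-i}$ omit the $i$th summand, and let $X'$ omit one summand of each type. We have
$$(k+1)\mathbf{Pr}\{X=k+1\}=\sum_ip_i\mathbf{Pr}\{X_{-i}=k\},\qquad(N-k)\mathbf{Pr}\{X=k\}=\sum_i(1-p_i)\mathbf{Pr}\{X_{-i}=k\}.$$
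So $c_{k+1}-c_k$ has the sign of
$$\sum_i(p_i-r)\mathbf{Pr}\{X_{-i}=k\}=n(\mu-\nu)^2\big(\mathbf{Pr}\{X'=k\}-\mathbf{Pr}\{X'=k-1\}\big).$$
Hence $c_k$ is largest when $k-1$ is a mode of $X'$, and we may assume $|k-Nr|\le2$.

Suppose $\mu\le\frac12$. If $Nr\ge1$, then $\operatorname{Var}X\ge Nr/2$, while $\mathbf{Pr}\{Y=k\}\ge c/\sqrt{Nr}$ by Stirling's formula. If $Nr<1$, then $k\le2$, $\mathbf{Pr}\{X=k\}\le(Nr)^k$ and $\mathbf{Pr}\{Y=k\}\ge c(Nr)^k$. In both cases $c_k\le C$.

For the second claim, let $1\le k\le N-1$ and $0<\lambda\le2$, and choose $\nu=z_\lambda/m$ and $\mu=(k-z_\lambda)/u$. Then $r=k/N$ and $W_{\nu,\mu}=L_\lambda$ on $k$-sets, so $Z_k(\lambda)=c_k$. The comparison of cells preceding (8) gives $\operatorname{Var}X\ge e^{-2}Nr(1-r)$. Stirling's formula gives $\mathbf{Pr}\{Y=k\}\ge c/\sqrt{Nr(1-r)}$. Thus $Z_k(\lambda)\le C$. ∎

## References

Bahadur, R. R., & Ranga Rao, R. (1960). On deviations of the sample mean. *Annals of Mathematical Statistics*, *31*, 1015–1027.

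Bégin, L., Germain, P., Laviolette, F., & Roy, J.-F. (2014). PAC-Bayesian theory for transductive learning. In *AISTATS*, pp. 105–113.

Blum, A., & Langford, J. (2003). PAC-MDL bounds. In *COLT*, pp. 344–357.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, *35*, 1317–1321.

Derbeko, P., El-Yaniv, R., & Meir, R. (2004). Explicit learning curves for transduction and application to clustering and compression algorithms. *Journal of Artificial Intelligence Research*, *22*, 117–142.

Diaconis, P., & Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM Journal on Mathematical Analysis*, *18*, 208–218.

Foong, A. Y. K., Bruinsma, W. P., Burt, D. R., & Turner, R. E. (2021). How tight can PAC-Bayes be in the small data regime? In *NeurIPS*.

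Germain, P., Lacasse, A., Laviolette, F., & Marchand, M. (2009). PAC-Bayesian learning of linear classifiers. In *ICML*.

Kuncheva, L. I., & Whitaker, C. J. (2003). Measures of diversity in classifier ensembles and their relationship with the ensemble accuracy. *Machine Learning*, *51*, 181–207.

Langford, J. (2002). *Quantitatively Tight Sample Complexity Bounds*. Ph.D. thesis, Carnegie Mellon University.

Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

Rota, G.-C. (1962). An "Alternierende Verfahren" for general positive operators. *Bulletin of the AMS*, *68*, 95–102.

Spector, D., & Stockdale, C. B. (2026). The weak-type (1,1) bound for the Hardy–Littlewood maximal function is $O(\sqrt n\log n)$. arXiv:2609.05377.

Stein, E. M., & Weiss, N. J. (1969). On the convergence of Poisson integrals. *Transactions of the AMS*, *140*, 35–54.

Tang, H., & Liu, Y. (2024). Information-theoretic generalization bounds for transductive learning and its applications. *Journal of Machine Learning Research*, *25*.

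Vapnik, V. N. (1982). *Estimation of Dependences Based on Empirical Data*. Springer.

Wang, Z., Yu, J., Zhang, F., Zhang, X., & Zhao, S. (2026). The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441.
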